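\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\affn}{\mathrm{aff}_{\mathrm N}}

\title{Optimal Compression Rates for Sparse Subspace Clustering\\ on Dimensionality-Reduced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse subspace clustering (SSC) groups $N$ points lying near subspaces of dimension at most $r$, and it is often run on a linear sketch of the data. Wang, Wang and Singh showed that on fully deterministic data Lasso SSC tolerates a sketch of distortion $O(\Delta^2\lambda^{3/2})$. Here $\lambda$ is the penalty and $\Delta$ is the gap between the inradius $\rho$ and the subspace incoherence. We determine the tolerance up to absolute constants. It is $\lambda\Delta^2/\rho$ if the sketched points are renormalized, and $\Delta$, for every $\lambda$, if they are not. We also find the worst-case Gaussian projection dimension in the two cases: $r/\Delta^2+\rho^2\log N/(\lambda^2\Delta^4)$ and $(r+\log N)/\Delta^2$. In the standard scaling this lowers the exponent of $r$ from $9/2$ to the optimal value $2$. The guarantees extend to noisy data. Finally, we show that the rate $r\log N$ conjectured by Wang, Wang and Singh holds in the semi-random model, although it fails in the deterministic one.
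\end{abstract}

\section{Introduction}

In subspace clustering one is given unlabeled points near several low-dimensional linear subspaces and has to decide which points share a subspace. Motion segmentation and face clustering are the usual examples. The SSC algorithm \cite{EV} writes each column $x_i$ of the data matrix $X\in\R^{d\times N}$ in terms of the other columns. Its exact and Lasso versions solve, respectively,
\begin{align}
&\min_{c\in\R^N}\ \|c\|_1\quad\text{s.t. } x_i=Xc,\ c_i=0,\label{exact}\\
&\min_{c\in\R^N}\ \|x_i-Xc\|^2+2\lambda\|c\|_1\quad\text{s.t. } c_i=0.\label{lasso}
\end{align}
The coefficients define a graph, which is passed to spectral clustering. This graph has no edge between different clusters when the inradius $\rho$ of each cluster exceeds its subspace incoherence by a positive gap $\Delta$ and the noise is small \cite{SC,WX}.

Often only a sketch $\Psi X$ is available, with $\Psi\in\R^{p\times d}$ and $p\ll d$. The main theorem of Wang, Wang and Singh \cite[Theorem 3.1]{WWS} says that Lasso SSC still succeeds, with no randomness in the data, if $\Psi$ embeds the subspaces with distortion $O(\Delta^2\lambda^{3/2})$. For Gaussian $\Psi$ this leads to $p$ of order $r^{9/2}$, up to logarithms. They conjectured that $p\gtrsim r\log N$ is enough, and suggested that a proof might need a perturbation analysis free of $\lambda$.

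We replace their condition by optimal ones. The answer depends on a step that looks harmless, namely rescaling the sketched points to unit length. For clusters with a common inradius, the orders of magnitude are as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lccc}
\hline
 & distortion & Gaussian dimension $p$ & $\lambda\asymp\Delta\asymp\rho\asymp r^{-1/2}$, $N\asymp r$\\
\hline
\cite{WWS}, rescaled & $\Delta^2\lambda^{3/2}$ & $(r+\log N)/(\lambda^3\Delta^4)$ & $r^{9/2}$\\
here, rescaled & $\lambda\Delta^2/\rho$ & $r/\Delta^2+\rho^2\log N/(\lambda^2\Delta^4)$ & $r^2\log r$\\
here, not rescaled & $\Delta$ & $(r+\log N)/\Delta^2$ & $r^2$\\
\hline
\end{tabular}
\end{center}
Our contributions are the following.
\begin{itemize}
\item \textbf{Success conditions.} Theorem \ref{noiseless} proves the last two rows. Theorem \ref{noisy} extends the analysis to noise. Without rescaling, it allows adversarial noise of order $\lambda\Delta$, which is optimal even for uncompressed data.
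\item \textbf{Matching lower bounds.} Every entry in the last two rows is optimal up to a constant, in all parameters at once (Theorems \ref{tolerance} and \ref{dimension}).
\item \textbf{The conjectured rate.} The rate $r\log N$ holds for Lasso SSC in the semi-random and fully random models (Theorem \ref{semirandom}). In the deterministic model it fails for Lasso SSC, but holds for exact SSC without rescaling (Proposition \ref{exactprop}).
\end{itemize}

\subsection{Problem setup and notations}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms and $\Pi_K$ for the Euclidean projection onto a closed convex set $K$. The letters $C$ and $\tau$, with or without indices, denote large and small positive absolute constants. A plain $C$ may change from line to line.

The data matrix is $X=Y+Z$, with $N\ge2$ columns $x_j=y_j+z_j$. The indices are split into clusters $I_1,\dots,I_k$. For $j\in I_\ell$, the signal $y_j$ is a unit vector in a subspace $\U_\ell$ of dimension $r_\ell<|I_\ell|$. We put $r=\max_\ell r_\ell$, write $P_\ell$ for the orthogonal projection onto $\U_\ell$, and set $J_i=I_\ell\setminus\{i\}$ for $i\in I_\ell$.

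\paragraph{Models}
We use the three models of \cite{SC}. The \emph{fully deterministic} model assumes nothing further. In the \emph{semi-random} model the $y_j$ are independent and uniform on the unit spheres of fixed subspaces. In the \emph{fully random} model the subspaces are independent and uniform as well. The noise is either arbitrary and bounded, or Gaussian with independent $\mathcal N(0,\sigma^2/d)$ entries.

\paragraph{Methods}
Program \eqref{lasso} is run on the points $\tilde x_j=\Psi x_j/s_j$. The \emph{normalized} method, which is that of \cite{WWS}, takes $s_j=\|\Psi x_j\|$. The \emph{raw} method takes $s_j=1$. We measure the rescaling by
\[
\gamma=\max_j|s_j-1|.
\]

\paragraph{Evaluation measures}
The \emph{self-expressiveness property} (SEP) holds if, for each $i$, every solution is supported in $J_i$. The \emph{subspace detection property} (SDP) asks in addition that every solution be nonzero \cite{EV,WX}. As in \cite{WWS}, we do not study connectivity inside clusters.

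\subsection{Related Work}

Inradius, subspace incoherence and the dual certificate argument come from Soltanolkotabi and Cand\`es \cite{SC}, and were adapted to the Lasso by Wang and Xu \cite{WX}. The closest work is \cite{WWS}, together with its conference version \cite{WWSconf}.\footnote{As we recall it, the conference version states a tolerance of order $\lambda\Delta^2$, where the full version has $\Delta^2\lambda^{3/2}$. Theorem \ref{noiseless} improves on either form.} We know of no later improvement of their condition in the deterministic model, and of no lower bound in terms of its parameters.

Heckel, Tschannen and B\"olcskei \cite{HTB} analyze exact SSC without rescaling on noiseless semi-random data. With $\kappa r$ points per subspace, their Theorem 2 needs $p\gtrsim r\log^2N/\log\kappa$. Later work shows that random projections preserve affinities and canonical angles, and applies this to clustering \cite{LLG,JLG}. These quantities do not determine the dual directions of deterministic data. Yang and Li \cite{YL} treat a different, $\ell_0$-penalized program.

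Several of our tools are known. Comparing a sketched program with the original by adding their optimality conditions is as in Pilanci and Wainwright \cite{PW}. Working in the non-orthonormal coordinates of $\Psi\U_\ell$ is in the spirit of \cite{HTB}. The square-root dependence of a projection on the convex set is classical; see \cite{Penot}. The rotation argument for random data extends one in \cite{SC}. Our first hard instance is modeled on the sliver tetrahedra of Delaunay meshing \cite{sliver}, and our second uses the standard approximation of a ball by nets in coordinate blocks.

\section{Dimension reduction methods}

We call $\Psi$ an \emph{$\epsilon$-embedding} of a set $S$ if
\begin{equation}\label{embed}
|\ip{\Psi u}{\Psi u'}-\ip u{u'}|\le\epsilon\|u\|\|u'\|\qquad\text{for all }u,u'\in S.
\end{equation}
When $S$ is not named, it is $\bigcup_\ell\U_\ell$. By homogeneity this is the hypothesis (2.2) of \cite{WWS}. Our deterministic results therefore cover all the sketches considered there, including row sampling, fast Johnson--Lindenstrauss transforms and sparse sketches. For noiseless data, \eqref{embed} gives $\gamma\le\epsilon$ under both methods.

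A \emph{Gaussian projection} has independent $\mathcal N(0,1/p)$ entries and is independent of the data. The following standard fact is proved in Appendix \ref{tails}.

\begin{prop}\label{gauss}
Fix at most $N^4$ subspaces of dimension at most $q$, and let $p\ge q+\log N$. With probability at least $1-N^{-2}$, a Gaussian projection is a $C\sqrt{(q+\log N)/p}$-embedding of each of them.
\end{prop}

Applied to the sums $\U_\ell+\U_{\ell'}$, it gives $\epsilon\le C\sqrt{(r+\log N)/p}$. Applied to the lines through noiseless data points, it gives the better bound $\gamma\le C\sqrt{\log N/p}$.

\section{Main results}

We give success conditions for noiseless and noisy deterministic data, then the lower bounds, and finally the results for random data.

\subsection{Deterministic model: the noiseless case}

The following quantities are computed from the uncompressed data. We define them with noise allowed.

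\begin{defn}[Dual direction and subspace incoherence, \cite{SC,WX,WWS}]\label{dualdef}
The dual direction $\nu_i$ maximizes $\ip{x_i}\nu-\frac\lambda2\|\nu\|^2$ subject to $|\ip{x_j}\nu|\le1$ for all $j\in J_i$. The incoherence $\mu_\ell$ is the least number such that $|\ip{P_\ell\nu_i}{x_m}|\le\mu_\ell\|P_\ell\nu_i\|$ for all $i\in I_\ell$ and $m\notin I_\ell$.
\end{defn}

\begin{defn}[Inradius, \cite{SC,WX}]
The inradius $\rho_\ell$ is the minimum over $i\in I_\ell$ of the radius of the largest ball of $\U_\ell$ inside $\mathrm{conv}\{\pm y_j:j\in J_i\}$. Equivalently, it is the largest number such that
\begin{equation}\label{inradius}
\max_{j\in J_i}|\ip u{y_j}|\ge\rho_\ell\|u\|\qquad\text{for all }u\in\U_\ell,\ i\in I_\ell.
\end{equation}
\end{defn}

We put
\[
\rho=\min_\ell\rho_\ell,\qquad \Delta=\min_\ell(\rho_\ell-\mu_\ell),\qquad \Gamma=\min_\ell\frac{(\rho_\ell-\mu_\ell)^2}{\rho_\ell}.
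\]
If $\Delta>0$, then $\Delta^2\le\Gamma\le\Delta$, and $\Gamma=\Delta^2/\rho$ when the inradii are equal.

\begin{thm}[Compressed SSC, noiseless data]\label{noiseless}
Let $Z=0$, $\Delta>0$ and $0<\lambda\le\rho/2$.
\begin{enumerate}
\item[(a)] The raw method has the SDP for every $\epsilon$-embedding with $\epsilon\le\Delta/12$.
\item[(b)] The normalized method has the SDP for every $\epsilon$-embedding with $\epsilon\le\lambda\Gamma/10$.
\item[(c)] For a Gaussian projection, the SDP holds with probability at least $1-1/N$ if
\[
p\ge C\,\frac{r+\log N}{\Delta^2}\quad\text{(raw)},\qquad\quad
p\ge C\Big(\frac r{\Delta^2}+\frac{\log N}{\lambda^2\Gamma^2}\Big)\quad\text{(normalized)}.
\]
\end{enumerate}
\end{thm}

Part (b) has the same algorithm, assumptions on the data and conclusion as \cite[Theorem 3.1]{WWS}. With equal inradii, its tolerance is larger by a factor of order $1/(\rho\sqrt\lambda)$. Part (a) shows that the dependence on $\lambda$ and the square on $\Delta$ both come from normalization. The reason is that a linear map only changes the metric in which the dual problem is solved, whereas rescaling moves the facets of its feasible set.

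For exact SSC the metric plays no role in the dual problem, and fewer dimensions suffice.

\begin{prop}[Exact SSC]\label{exactprop}
Let $Z=0$. Define $\mu_\ell$ using any maximizers $\nu_i\in\U_\ell$ in Definition \ref{dualdef} with $\lambda=0$, and suppose $\Delta>0$. If $\Psi$ is Gaussian and $p\ge C(r+\Delta^{-2}\log N)$, then \eqref{exact} applied to $\Psi X$ has the SDP with probability at least $1-1/N$.
\end{prop}

\subsection{Deterministic model: the noisy case}

We allow compressed points of the form $\tilde x_j=(\Psi y_j+\hat z_j)/s_j$. The raw and normalized methods have $\hat z_j=\Psi z_j$. The noisy theorems of \cite{WWS} normalize only the signal, which corresponds to $s_j=\|\Psi y_j\|$ and $\hat z_j=s_j\Psi z_j$. This \emph{signal-normalized} method cannot be run on observed data, as noted in \cite{HTB}, but we include it for comparison.

Let $\eta\ge\max_j\|z_j\|$ and $\zeta\ge\max_{j,\ell}\|P_\ell z_j\|$. Let $\beta\ge0$ bound the distortion of the noise, in the sense that for all $j,m$ and all $u\in\bigcup_\ell\U_\ell$,
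\begin{equation}\label{beta}
|\ip{\Psi u}{\hat z_j}-\ip u{z_j}|\le\beta\eta\|u\|,\qquad
|\ip{\hat z_j}{\hat z_m}-\ip{z_j}{z_m}|\le\beta\eta^2.
\end{equation}

\begin{thm}[Compressed SSC, noisy data]\label{noisy}
There is an absolute constant $\tau>0$ with the following property. Suppose that $\Delta>0$, $0<\lambda\le1$, $\Psi$ is an $\epsilon$-embedding, and
\begin{equation}\label{noisycond}
\epsilon\le\tau\Delta,\qquad\gamma\le\tau\lambda\Gamma,\qquad\zeta+\eta^2\le\tau\lambda\Delta,\qquad\beta\eta(\lambda+\eta)\le\tau\lambda^2\Delta^2.
\end{equation}
Then the SEP holds. If also $\lambda\le\rho/2$, the SDP holds.
\end{thm}

\begin{cor}[Adversarial noise]\label{adv}
Let $\Delta>0$ and $0<\lambda\le1$, and let $\Psi$ be an $\epsilon$-embedding of $\bigcup_\ell\U_\ell\cup\{z_1,\dots,z_N\}$. The conclusions of Theorem \ref{noisy} hold if
\[
\begin{array}{lll}
\epsilon\le\tau'\Delta, & \eta\le\tau'\lambda\Delta & \text{(raw)},\\
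\epsilon\le\tau'\lambda\Gamma, & \eta\le\tau'\lambda\Delta & \text{(signal-normalized)},\\
\epsilon\le\tau'\lambda\Gamma, & \eta\le\tau'\lambda\Gamma & \text{(normalized)}.
\end{array}
\]
If $\Psi$ is only known to embed $\bigcup_\ell\U_\ell$ and to satisfy $\|\Psi z_j\|\le2\eta$, the same is true under the additional condition $\eta\le\tau'\lambda\Delta^2$.
\end{cor}

Both forms weaken the requirement $\max(\epsilon,\eta)=O(\Delta^2\lambda^{3/2})$ of \cite[Theorem 3.2]{WWS}, and the second assumes no more about $\Psi$ than that theorem does. By Proposition \ref{gauss}, a Gaussian projection satisfies the hypothesis of the first form with $\epsilon=C\sqrt{(r+\log N)/p}$.

For Gaussian noise with $d\ge\log N$, one may take $\eta=C\sigma$ and $\zeta=C\sigma\sqrt{(r+\log N)/d}$ in Theorem \ref{noisy}, with high probability. We do not claim that the resulting conditions are optimal. Unlike those stated in \cite[Theorem 3.3]{WWS}, they do not let $\sigma$ grow with $d$.

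\subsection{Impossibility results}

In this subsection $r,N,\rho,\Delta,\lambda$ are free parameters. Let $\mathcal D(r,N,\rho,\Delta,\lambda)$ be the class of noiseless data sets, in any ambient dimension, that have at most $N$ points and satisfy
\[
r_\ell\le r,\qquad\rho_\ell\ge\rho,\qquad\mu_\ell\le\rho-\Delta\qquad\text{for all }\ell.
\]
Every member has gap at least $\Delta$ and $\Gamma\ge\Delta^2/\rho$, because $(t-\mu)^2/t$ increases in $t$ for $t>\mu$.

\begin{thm}[The tolerances are optimal]\label{tolerance}
Let $0<\rho\le\tau_0$ and $0<\Delta,\lambda\le\rho/2$. For each statement below, some data set in $\mathcal D(4,27,\rho,\Delta,\lambda)$ satisfies it.
\begin{enumerate}
\item[(a)] The raw method violates the SEP for some $7\Delta$-embedding.
\item[(b)] The normalized method violates the SEP for some $C\lambda\Delta^2/\rho$-embedding.
\item[(c)] Noise with $\eta=9\lambda\Delta$ can be added so that $\mu_\ell\le\rho-\Delta$ still holds, but the SEP fails on the uncompressed data.
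\end{enumerate}
\end{thm}

These embeddings are adversarial, and one might hope that random ones behave much better. Let $p^*$ be the least integer such that, for every $p\ge p^*$ and every data set in $\mathcal D(r,N,\rho,\Delta,\lambda)$, a Gaussian projection to $\R^p$ gives the SDP with probability at least $1/2$.

\begin{thm}[The optimal Gaussian dimension]\label{dimension}
Let $r\ge4$, $N\ge C_0r$, $0<\rho\le\tau_0\min\{1,\sqrt{\log(N/r)/r}\}$ and $0<\Delta,\lambda\le\rho/2$. Then, with absolute implied constants,
\[
p^*_{\rm raw}\asymp\frac{r+\log N}{\Delta^2},\qquad\qquad
p^*_{\rm normalized}\asymp\frac r{\Delta^2}+\frac{\rho^2\log N}{\lambda^2\Delta^4}.
\]
The same holds if $p^*$ is defined with the SEP.
\end{thm}

Up to the constant $\tau_0$, the theorem covers every inradius that an $r$-dimensional cluster can have. Indeed, the symmetric hull of $N$ unit vectors in $\R^r$ has inradius at most $C\sqrt{\log(1+N/r)/r}$ \cite{CP}. For $N=\kappa r$ and $\lambda\asymp\Delta\asymp\rho\asymp\sqrt{\log\kappa/r}$, the two dimensions are $r^2/\log\kappa$ and $r^2\log N/\log^2\kappa$. In particular, $p\gtrsim r\log N$ is not sufficient for deterministic data.

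\subsection{Semi-random and fully random models}

As in \cite{WWS}, the normalized affinity is $\affn(\U_\ell,\U_{\ell'})=\|P_\ell P_{\ell'}\|_F/\sqrt{r_\ell r_{\ell'}}$.

\begin{thm}[Compressed SSC, random data]\label{semirandom}
Consider the semi-random model with Gaussian noise of any level $\sigma\ge0$, a Gaussian projection and the normalized method. Suppose that $0<\lambda\le1$,
\[
\max_{\ell\ne\ell'}\affn(\U_\ell,\U_{\ell'})\le\frac{\lambda}{C_1\log N}
\qquad\text{and}\qquad
C_1\Big(r+\frac{\log N}{\lambda^2}\Big)\le p\le d.
\]
With probability at least $1-1/N$ the SEP holds, and so does the SDP if $\rho\ge2(1+\sigma^2)\lambda$. In the fully random model the affinity condition can be dropped.
\end{thm}

Theorems 3.4 and 3.5 of \cite{WWS} take $|I_\ell|\ge\kappa r_\ell$ and $\lambda\asymp\sqrt{\log\kappa/r}$. For this choice our condition reads $p\gtrsim r\log N/\log\kappa$, in place of their $r^{9/2}\log(kN)/\log^{7/2}\kappa$. This proves their conjecture on the SEP under Gaussian projections in both random models.

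\section{Proofs}

Fix $i\in I_\ell$. The \emph{restricted program} is \eqref{lasso} for the points $\tilde x_j$, with $c$ supported in $J_i$. Such a vector $\tilde c$ solves it if and only if $\tilde\nu=(\tilde x_i-\sum_j\tilde c_j\tilde x_j)/\lambda$ satisfies
\begin{equation}\label{kkt}
|\ip{\tilde\nu}{\tilde x_j}|\le1,\qquad\tilde c_j\ip{\tilde\nu}{\tilde x_j}=|\tilde c_j|\qquad(j\in J_i).
\end{equation}
All solutions give the same $\tilde\nu$. It is the dual direction of the compressed cluster, that is, the projection of $\tilde x_i/\lambda$ onto $\{\nu:|\ip\nu{\tilde x_j}|\le1,\ j\in J_i\}$. The next lemma is standard \cite{SC,WX}.

\begin{lem}[Dual certificate]\label{cert}
If $|\ip{\tilde\nu}{\tilde x_m}|<1$ for all $m\notin I_\ell$, every solution of the full program is supported in $J_i$. If $|\ip{\tilde\nu}{\tilde x_m}|>1$ for some $m\notin I_\ell$, none is. If $|\ip{\tilde x_i}{\tilde x_j}|>\lambda$ for some $j\ne i$, zero is not a solution.
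\end{lem}

\begin{proof}
The optimality conditions of the full program are \eqref{kkt} for all $j\ne i$, and all its solutions have the same residual. In the first case $\tilde c$ satisfies these conditions, so the common residual is $\lambda\tilde\nu$, and the strict inequalities force $c_m=0$. In the second case a solution supported in $J_i$ would have residual $\lambda\tilde\nu$ and would violate the condition at $m$. In the third case zero violates the condition at $j$.
\end{proof}

Whenever a cluster is fixed, we write $\U=\U_\ell$, $P=P_\ell$ and $\nu=\nu_i$.

\subsection{Proof of Theorem \ref{noiseless} and Proposition \ref{exactprop}}

Let $G$ be the restriction of $P\Psi^\top\Psi$ to $\U$. By \eqref{embed}, $\|G-I\|\le\epsilon$. For $\vartheta,u\in\U$ we have
\begin{equation}\label{transport}
\ip{\Psi G^{-1}\vartheta}{\Psi u}=\ip\vartheta u.
\end{equation}
We use this identity to pull the compressed dual problem back to $\U$. Define
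\[
K=\{\vartheta\in\U:|\ip\vartheta{x_j}|\le1,\ j\in J_i\},\qquad
K_s=\{\vartheta\in\U:|\ip\vartheta{x_j}|\le s_j,\ j\in J_i\},
\]
and $\xi(\vartheta)=(G-s_iI)G^{-1}\vartheta$. Then $\nu=\Pi_K(x_i/\lambda)$ and $(1-\gamma)K\subseteq K_s\subseteq(1+\gamma)K$. By \eqref{inradius}, every point of $K$ has norm at most $1/\rho_\ell$.

\begin{lem}[Perturbation of dual directions]\label{pert}
Let $Z=0$ and $\gamma\le\epsilon\le1/10$, and let $\rho$ be any number with $2\lambda\le\rho\le\rho_\ell$. Then $\tilde\nu=\Psi G^{-1}\theta$, where $\theta$ is the unique point of $K_s$ such that $x_i/\lambda+\xi(\theta)-\theta$ lies in the normal cone of $K_s$ at $\theta$. Moreover:
\begin{enumerate}
\item[(i)] $\|G^{-1}\vartheta\|\le1.25/\rho$ and $\|\xi(\vartheta)\|\le2.5\epsilon/\rho$ for all $\vartheta\in K_s$;
\item[(ii)] $\|\theta-\Pi_K(x_i/\lambda+\xi(\theta))\|\le1.5\sqrt{\gamma/(\lambda\rho)}$;
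\item[(iii)] $\|\theta-\nu\|\le2.5\epsilon/\rho+1.5\sqrt{\gamma/(\lambda\rho)}$;
\item[(iv)] $|\ip{\tilde\nu}{\Psi x_m}-\ip\theta{x_m}|\le2.5\epsilon/\rho$ for every $m$.
\end{enumerate}
\end{lem}

\begin{proof}
The map $\Psi G^{-1}$ is a bijection from $\U$ onto $\Psi\U$, which contains every residual of the restricted program. Substitute $\tilde\nu=\Psi G^{-1}\theta$. By \eqref{transport}, the definition of $\tilde\nu$ and the conditions \eqref{kkt} become
\[
\frac{x_i}\lambda-s_iG^{-1}\theta=\frac{s_i}\lambda\sum_{j\in J_i}\frac{\tilde c_j}{s_j}x_j,\qquad\theta\in K_s,\qquad\tilde c_j\ip\theta{x_j}=s_j|\tilde c_j|.
\]
The left side of the first equation is $x_i/\lambda+\xi(\theta)-\theta$. For $\theta\in K_s$, such a $\tilde c$ exists exactly when this vector lies in the normal cone at $\theta$. Since $\tilde\nu$ is unique, so is $\theta$.

For (i), note that $\|G^{-1}\vartheta\|\le(1+\gamma)/((1-\epsilon)\rho)$ and $\|G-s_iI\|\le2\epsilon$.

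For (ii), put $z=x_i/\lambda+\xi(\theta)$ and $\theta'=\Pi_Kz$. Then $\theta=\Pi_{K_s}z$, and $\|z\|\le9/(8\lambda)$ by (i). Since $\theta/(1+\gamma)\in K$ and $(1-\gamma)\theta'\in K_s$,
\[
\ip{z-\theta'}{\theta-(1+\gamma)\theta'}\le0,\qquad\ip{z-\theta}{(1-\gamma)\theta'-\theta}\le0.
\]
Adding these, and using that both sets contain the origin, gives
\[
\|\theta-\theta'\|^2\le\gamma\|\theta'\|\big(\|z-\theta\|+\|z-\theta'\|\big)\le\frac{2\gamma\|z\|}\rho\le\frac{9\gamma}{4\lambda\rho}.
\]
Part (iii) follows from (i) and (ii), because $\Pi_K$ is $1$-Lipschitz.

For (iv), $\ip{\Psi G^{-1}\theta}{\Psi x_m}$ is within $\epsilon\|G^{-1}\theta\|$ of $\ip{G^{-1}\theta}{x_m}$ by \eqref{embed}. Also $\|G^{-1}\theta-\theta\|\le\epsilon\|G^{-1}\theta\|$. Now use (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{noiseless}]
We show that the SDP holds whenever $\gamma\le\epsilon\le\Delta/12$ and $\gamma\le\lambda\Gamma/10$. This gives (a), where $\gamma=0$, and (b), since $\lambda\Gamma/10\le\Delta/20$. It also gives (c), by the two bounds stated after Proposition \ref{gauss} and because $\lambda\Gamma\le\Delta$.

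Put $\Delta_\ell=\rho_\ell-\mu_\ell$ and apply Lemma \ref{pert} with $\rho_\ell$ in place of $\rho$. For $m\notin I_\ell$,
\[
|\ip{\tilde\nu}{\Psi x_m}|\le\frac{\mu_\ell+5\epsilon+1.5\sqrt{\gamma\rho_\ell/\lambda}}{\rho_\ell}
\le\frac{\mu_\ell+0.9\Delta_\ell}{\rho_\ell}\le1-\frac\Delta{10}<1-\gamma\le s_m.
\]
Next, \eqref{inradius} gives $j\in J_i$ with $|\ip{x_i}{x_j}|\ge\rho$. For this $j$ we have $|\ip{\tilde x_i}{\tilde x_j}|\ge(\rho-\epsilon)/(1+\gamma)^2>\rho/2\ge\lambda$. Lemma \ref{cert} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exactprop}]
With probability at least $1-N^{-2}$, $\Psi$ is a $\frac12$-embedding of each $\U_\ell$. Put $\bar\nu=\Psi G^{-1}\nu$, so that $\|\bar\nu\|^2\le2/\rho_\ell^2$. By \eqref{transport},
\[
\ip{\bar\nu}{\Psi x_m}=\ip\nu{x_m}+\ip{\bar\nu}{\Psi(I-P)x_m}.
\]
The last term vanishes for $m\in I_\ell$. Otherwise, given $\Psi P$, it is a centered Gaussian of variance at most $2/(p\rho_\ell^2)$. Its modulus exceeds $\Delta/(2\rho_\ell)$ with probability at most $2e^{-p\Delta^2/16}\le N^{-4}$. So with probability at least $1-1/N$, for every $i$, the number $|\ip{\bar\nu}{\Psi x_m}|$ is at most $1$ for $m\in J_i$ and less than $1$ for $m\notin I_\ell$.

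Every feasible $c$ then satisfies $\ip\nu{x_i}=\ip{\bar\nu}{\Psi Xc}\le\|c\|_1$, with strict inequality unless $c$ is supported in $J_i$. By linear programming duality, some $c$ supported in $J_i$ has $Xc=x_i$ and $\|c\|_1=\ip\nu{x_i}$. Hence all solutions are supported in $J_i$. They are nonzero because $\Psi x_i\ne0$.
\end{proof}

\subsection{Proof of Theorem \ref{noisy} and Corollary \ref{adv}}

With noise the dual direction leaves $\U$, so we compare the two primal problems instead.

\begin{proof}[Proof of Theorem \ref{noisy}]
Fix $i\in I_\ell$. In this proof $\rho$, $\mu$ and $\Delta=\rho-\mu$ refer to cluster $\ell$. The conditions \eqref{noisycond} remain true with $\Gamma=\Delta^2/\rho$. Let $\hat X$ have columns $\hat x_j=s_j\tilde x_j$, and put
\[
\chi=2\zeta+\eta^2+\beta\eta(2+\eta)\le5\tau\lambda\Delta.
\]
By \eqref{beta}, for all $j,m$,
\begin{equation}\label{gram}
|\ip{\hat x_j}{\hat x_m}-\ip{\Psi y_j}{\Psi y_m}|\le\chi.
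\end{equation}
Let $\tilde c$ solve the restricted program. Put $\hat c_j=s_i\tilde c_j/s_j$ and $\hat b=\mathbf1_i-\hat c$, where $\mathbf 1_i$ is the $i$th coordinate vector. Then $\hat X\hat b=s_i\lambda\tilde\nu$, and \eqref{kkt} reads
\begin{equation}\label{kkt2}
|\ip{\hat X\hat b}{\hat x_j}|\le\lambda s_is_j,\qquad\hat c_j\ip{\hat X\hat b}{\hat x_j}=\lambda s_is_j|\hat c_j|\qquad(j\in J_i).
\end{equation}
Here $|s_is_j-1|\le3\gamma\le1/2$. Define $c$ and $b$ in the same way for the uncompressed data, so that $Xb=\lambda\nu$. Relations \eqref{gram} and \eqref{kkt2} also hold for $X,c,b$, with $\Psi=I$ and $s_j=1$.

\emph{Step 1: size of the solutions.} Let $t=\|Y\hat b\|$ and $B=\|\hat b\|_1=1+\|\hat c\|_1$. By \eqref{inradius}, \eqref{embed}, \eqref{gram} and \eqref{kkt2},
\[
\tfrac12\rho t\le(\rho-\epsilon)t\le\max_{j\in J_i}|\ip{\Psi Y\hat b}{\Psi y_j}|\le2\lambda+\chi B.
\]
Sum the equalities in \eqref{kkt2} and use $\hat X\hat c=\hat x_i-\hat X\hat b$. This gives
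\[
\tfrac12\lambda(B-1)\le\ip{\hat X\hat b}{\hat X\hat c}\le\ip{\hat X\hat b}{\hat x_i}\le2t+\chi B\le(8\lambda+5\chi B)/\rho.
\]
For small $\tau$ we have $\chi\le\lambda\rho/20$, and so $B\le34/\rho$ and $t\le8\lambda/\rho$. The same argument applies to $b$. Thus
\begin{equation}\label{apriori}
\|b\|_1,\ \|\hat b\|_1\le34/\rho,\qquad\|Yb\|,\ \|Y\hat b\|\le8\lambda/\rho.
\end{equation}

\emph{Step 2: the margin before compression.} For the uncompressed data, the first display of Step 1 sharpens to $\rho\|Yb\|\le\lambda+\chi\|b\|_1$. We also have $\|PXb-Yb\|\le\chi\|b\|_1$ and $|\ip{Xb-Yb}{x_m}|\le\chi\|b\|_1$. For $m\notin I_\ell$, the definition of $\mu$, \eqref{apriori} and $\mu\le\rho$ give
\begin{equation}\label{margin}
|\ip{Xb}{x_m}|\le\mu\|PXb\|+\frac{C\chi}\rho\le\frac{\lambda\mu+C\chi}\rho\le\frac\lambda\rho(\mu+C\tau\Delta).
\end{equation}

\emph{Step 3: comparing the residuals.} Put $E(g,g')=\ip{\hat Xg}{\hat Xg'}-\ip{Xg}{Xg'}$. If each of $g,g'\in\R^N$ is supported in a single cluster, then \eqref{embed} and \eqref{beta} give
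\begin{equation}\label{form}
|E(g,g')|\le\epsilon\|Yg\|\|Yg'\|+\beta\eta\big(\|Yg\|\|g'\|_1+\|g\|_1\|Yg'\|+\eta\|g\|_1\|g'\|_1\big).
\end{equation}
Let $h=b-\hat b=\hat c-c$. The two versions of \eqref{kkt2} imply
\[
\ip{Xb}{Xh}\le\lambda\sum_j(|\hat c_j|-|c_j|),\qquad
\ip{\hat X\hat b}{\hat Xh}\ge\lambda\sum_js_is_j(|\hat c_j|-|c_j|).
\]
Therefore
\[
\|Xh\|^2=\ip{Xb}{Xh}-\ip{\hat X\hat b}{\hat Xh}+E(\hat b,h)\le C\lambda\gamma/\rho+E(\hat b,h).
\]
We bound the last term by \eqref{form}, \eqref{apriori} and $\|Yh\|\le\|Xh\|+\zeta\|h\|_1$. For $H=\rho\|Xh\|/\lambda$ this yields
\[
H^2\le C\Big(\frac{\gamma\rho}\lambda+\epsilon H+\frac{\epsilon\zeta}\lambda+\frac{\beta\eta(\lambda+\eta)}{\lambda^2}\Big)\le C\tau(\Delta H+\Delta^2).
\]
Hence $H\le C\sqrt\tau\Delta$.

\emph{Step 4: the certificate.} For $m\notin I_\ell$,
\[
\lambda s_is_m\ip{\tilde\nu}{\tilde x_m}=\ip{Xb}{x_m}-\ip{Xh}{x_m}+E(\hat b,\mathbf1_m).
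\]
By \eqref{form}, the last term has modulus at most $C(\epsilon\lambda+\beta\eta)/\rho\le C\tau\lambda\Delta/\rho$. With \eqref{margin} and Step 3 we get, for small $\tau$,
\[
s_is_m|\ip{\tilde\nu}{\tilde x_m}|\le\frac{\mu+C\sqrt\tau\Delta}\rho\le1-\frac\Delta{2\rho}<1-3\gamma\le s_is_m.
\]
Finally, by \eqref{inradius} and \eqref{gram}, some $j\in J_i$ has $|\ip{\tilde x_i}{\tilde x_j}|\ge(\rho-\epsilon-\chi)/(1+\gamma)^2>\rho/2$. Both claims now follow from Lemma \ref{cert}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{adv}]
Take $\zeta=\eta$. The three methods have $\gamma=0$, $\gamma\le\epsilon$ and $\gamma\le\epsilon+2\eta$, respectively. Condition \eqref{beta} holds with $\beta=3\epsilon$ under the first hypothesis on $\Psi$, and with $\beta=10$ under the second. In each case \eqref{noisycond} follows if $\tau'$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{tolerance}}

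All our hard instances follow one template. Throughout, $\tau_0$ is small enough, and
\[
a=\rho+\Delta\le1.5\rho,\qquad\mu=\rho-\Delta\ge\rho/2,\qquad\text{so that}\qquad\mu/a\ge1-2\Delta/\rho.
\]
Take orthonormal vectors $e,v\in\U$ and a unit vector $f\perp\U$. Let $D$ be a finite set of unit vectors in $\U$ such that
\begin{enumerate}
\item[(D1)] $\mathrm{conv}(\pm D)$ contains the centered ball of radius $\rho$ in $\U$;
\item[(D2)] $|\ip xe|\le a$ and $|\ip xv|\le\rho$ for all $x\in D$;
\item[(D3)] $ae\in\mathrm{conv}(D)$.
\end{enumerate}
The first cluster is $\{e\}\cup\pm D$. The second is $\{\pm w\}$, on the line through the unit vector
\[
w=\mu e+\tfrac18v+\omega f,\qquad\omega=\sqrt{1-\mu^2-1/64}>0.9.
\]

\begin{lem}\label{template}
This data set has $\rho_1,\rho_2\ge\rho$ and $\mu_1,\mu_2\le\mu$. The dual direction of $e$ is $e/a$.
\end{lem}

\begin{proof}
Deleting one point of an antipodal pair does not change the symmetric hull, so the inradius bounds follow from (D1). If $-x$ belongs to the cluster of $x$, the dual feasible set of $x$ contains $x$ and lies in the half-space $\ip\cdot x\le1$. So the dual direction of $x$ is $x$. The dual feasible set of $e$ contains $e/a$ by (D2) and lies in $\ip\cdot e\le1/a$ by (D3). Since $\lambda<a$, the dual direction of $e$ is $e/a$. Finally, $\ip ew=\mu$, and $|\ip xw|\le\mu a+\rho/8\le\mu/2$ for $x\in D$.
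\end{proof}

From now on $\tilde\nu$ and $\theta$ refer to the point $x_i=e$, and $s_w$ is the scale factor of $w$. By Lemma \ref{cert}, the SEP fails if $\ip{\tilde\nu}{\Psi w}>s_w$. By \eqref{transport},
\begin{equation}\label{split}
\ip{\tilde\nu}{\Psi w}=\ip\theta w+\omega\ip{\tilde\nu}{\Psi f}.
\end{equation}

For $0<t\le\rho$, the \emph{sliver of thickness $t$} is the following instance. The space $\U$ has orthonormal basis $e,v,e_1,e_2$. With $\alpha=\sqrt{1-a^2-t^2}\ge0.9$, the set $D$ consists of
\[
u_1^\pm=ae+tv\pm\alpha e_1,\qquad u_2^\pm=ae-tv\pm\alpha e_2,
\]
and the eight \emph{fillers} $\rho e\pm\rho v\pm\sqrt{1-2\rho^2}\,e_j$, $j=1,2$. The symmetric hull of the fillers is the product of $[-\rho,\rho]^2$ and a square of inradius $\sqrt{1/2-\rho^2}\ge\rho$. This gives (D1), and (D2) and (D3) are clear. The data set has $27$ points. Let $s_j^\pm$ be the scale factor of $u_j^\pm$, let $\bar s$ be the mean of these four numbers, and put
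\[
\delta=(s_1^++s_1^--s_2^+-s_2^-)/4.
\]

\begin{lem}[Dual direction of a sliver]\label{sliverlem}
Let $\Psi$ be an $\epsilon$-embedding.
\begin{enumerate}
\item[(i)] If $\epsilon\le1/50$, $100\lambda\rho\epsilon\le t^2$ and $5\rho\gamma/t\le\Delta/a$, then $\ip\theta e=\bar s/a$ and $\ip\theta v=\delta/t$.
\item[(ii)] Let $L\ge1$, and let $\tau_0$ be small in terms of $L$. If $t=10L\lambda\Delta$, $\epsilon=L^2\lambda\Delta^2/\rho$ and $\delta\ge240\epsilon/L$, then the normalized method violates the SEP.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\vartheta$ solve the four equations $\ip\vartheta{u_j^\pm}=s_j^\pm$. Its coordinates are
\[
\vartheta_e=\bar s/a,\qquad\vartheta_v=\delta/t,\qquad\vartheta_j=(s_j^+-s_j^-)/(2\alpha).
\]
Thus $|\vartheta_v|\le\gamma/t$ and $|\vartheta_j|\le2\gamma$. For a filler $x$,
\[
|\ip\vartheta x|\le\frac{\rho(1+\gamma)}a+\frac{\rho\gamma}t+2\gamma\le1-\gamma-\frac\Delta a+\frac{5\rho\gamma}t\le1-\gamma.
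\]
So $\vartheta\in K_s$. Put $q=e/\lambda+\xi(\vartheta)-\vartheta$. Lemma \ref{pert}(i) gives
\[
q_e\ge\frac1\lambda-\frac{1.07}\rho\ge\frac{0.46}\lambda,\qquad|q_v|\le\frac{3.5\epsilon}t,\qquad|q_j|\le\frac{4.5\epsilon}t.
\]
In the basis $\{u_j^\pm\}$, the coefficients of $q$ have the form $\frac14(q_e/a\pm q_v/t\pm2q_j/\alpha)$. They are positive, because $q_e/a\ge0.3/(\lambda\rho)$, while the other two terms total at most $13.5\epsilon/t^2\le0.135/(\lambda\rho)$ in modulus. Hence $q$ lies in the normal cone at $\vartheta$, and $\theta=\vartheta$ by Lemma \ref{pert}.

(ii) We have $t^2=100\lambda\rho\epsilon$. For small $\tau_0$ we also have $t\le\rho$, $\epsilon\le\Delta/5\le1/50$ and $5\rho\gamma/t\le L\Delta/2\le\Delta/a$. So (i) applies, and
\[
\ip\theta w=\frac{\mu\bar s}a+\frac\delta{8t}\ge1-\frac{2\Delta}\rho-\epsilon+\frac{3\Delta}\rho.
\]
By Lemma \ref{pert}(iv), $\ip{\tilde\nu}{\Psi w}-s_w\ge(\Delta-4.5\epsilon)/\rho>0$.
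\end{proof}

\begin{proof}[Proof of Theorem \ref{tolerance}]
(a) Take any sliver and $\Psi=I+3\Delta\,ef^\top$. Then $\|\Psi^\top\Psi-I\|\le7\Delta$. Since $\Psi$ fixes $\U$, we have $\tilde\nu=e/a$. Hence $\ip{\tilde\nu}{\Psi w}=(\mu+3\omega\Delta)/a>1$, because $a=\mu+2\Delta$.

(b) Take $t$ and $\epsilon$ as in Lemma \ref{sliverlem}(ii), with $L=1440$. Let $\Psi$ multiply $e_1$ by $\sqrt{1+\epsilon}$ and fix $e_1^\perp$. This is an $\epsilon$-embedding, and $\delta=(\sqrt{1+\epsilon\alpha^2}-1)/2\ge\epsilon/6=240\epsilon/L$.

(c) In any sliver, replace the points $\pm x$, $x\in D$, by $\pm(x-\eta f)$. These points have equal norms. As in Lemma \ref{template}, each is a positive multiple of its own dual direction. Their inner products with $w$ have modulus at most $\mu/2+\eta\le\mu$.

The dual feasible set of $e$ now lies in the half-space $\ip\cdot{ae-\eta f}\le1$. The projection of $e/\lambda$ onto this half-space is
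\[
\nu=\nu_ee+A\eta f,\qquad A=\frac{a/\lambda-1}{a^2+\eta^2}\in\Big[\frac1{4a\lambda},\frac1{a\lambda}\Big],\qquad\nu_e=\frac{1+A\eta^2}a\in\Big[\frac1a,\frac2a\Big].
\]
Its inner product is $1$ with each noisy $u_j^\pm$, and $1-\Delta\nu_e\in[0,1]$ with each noisy filler. So $\nu$ is feasible, and it is the dual direction. Since $P\nu$ is a multiple of $e$, both incoherences remain at most $\mu$. However, $\ip\nu w\ge(\mu+9\omega\Delta/4)/a>1$.
\end{proof}

\subsection{Proof of Theorem \ref{dimension}}

The upper bounds follow from Theorem \ref{noiseless}(c). For each term of the lower bounds we find a data set and a value of $p$ of that order at which the SEP fails with probability greater than $1/2$. We take $C_0$ large and $\tau_0$ small.

In the first two parts, the data set consists of $\lfloor N/27\rfloor$ copies of a sliver in mutually orthogonal spaces. It belongs to $\mathcal D(r,N,\rho,\Delta,\lambda)$, and a Gaussian $\Psi$ acts independently on the copies.

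\paragraph{The term $\log N/\Delta^2$ for the raw method.}
Take $t=\rho$ and $p=\lfloor\log N/(9\Delta^2)\rfloor$. With probability at least $1-N^{-2}$, $\Psi$ has distortion $C\Delta\le1/50$. In each copy, Lemma \ref{sliverlem}(i) with $\gamma=0$ then gives $\ip\theta w=\mu/a$ and $\|\tilde\nu\|^2=\ip\theta{G^{-1}\theta}\ge(0.99/a)^2$.

The variables $g=\sqrt p\,\ip{\tilde\nu}{\Psi f}/\|\tilde\nu\|$, one for each copy, are independent standard Gaussians, because $\Psi f$ is independent of $\tilde\nu$. For large $N$, one of them exceeds $\sqrt{\log N}\ge3\Delta\sqrt p$ with probability at least $0.9$. In that copy \eqref{split} gives $\ip{\tilde\nu}{\Psi w}\ge(\mu+2.97\omega\Delta)/a>1$.

\paragraph{The term $\rho^2\log N/(\lambda^2\Delta^4)$ for the normalized method.}
Take $t$ and $\epsilon$ as in Lemma \ref{sliverlem}(ii), with an absolute constant $L$ chosen below. By Proposition \ref{gauss} with $q=8$, the distortion is at most $C_2\sqrt{\log N/p}$ with probability at least $1-N^{-2}$. Put $p=\lceil C_2^2\epsilon^{-2}\log N\rceil$, which has the required order. On this event $\Psi$ is an $\epsilon$-embedding.

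For a unit vector $x\in\U$ we then have $\|\Psi x\|=1+\frac12\ip x{(G-I)x}+O(\epsilon^2)$. Since $\|u_j^\pm\mp e_j\|=O(\rho)$ and $\epsilon\le\rho$,
\[
\delta=\tfrac14\big(\|\Psi e_1\|^2-\|\Psi e_2\|^2\big)+O(\rho\epsilon).
\]
By Lemma \ref{chi} and independence, with probability at least $1-\exp(-\tau_1N^{-1/2}\lfloor N/27\rfloor)\ge0.9$ some copy satisfies
\[
\|\Psi e_1\|^2-\|\Psi e_2\|^2\ge\tau_1\sqrt{\log N/p}\ge\tau_1\epsilon/(2C_2).
\]
In that copy $\delta\ge\tau_1\epsilon/(16C_2)$. With $L=3840C_2/\tau_1$, Lemma \ref{sliverlem}(ii) shows that the SEP fails.

\paragraph{The term $r/\Delta^2$.}
By the first two parts, we may assume that $r\ge\log N$, so that $r$ is large. For the normalized method we may also assume that
\begin{equation}\label{dominant}
r/\Delta^2\ge C_3\,\rho^2\log N/(\lambda^2\Delta^4)
\end{equation}
with $C_3$ large. We place the dual direction at the tip of a cone. Projection onto this cone turns a centered random perturbation into a drift toward $w$.

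\emph{The data set.} Put $B=\lfloor\frac14\log(N/r)\rfloor\le r/4$ and $M=\lfloor(r-3)/B\rfloor$. Let $V$ be the orthogonal sum of $B$-dimensional spaces $V_1,\dots,V_M$, so that $n=\dim V\ge r/2$. Let $\U$ be the orthogonal sum of $V$ and the span of orthonormal vectors $e,v,e_1$. Take a symmetric $\frac12$-net of the unit sphere of each $V_j$, with at most $2\cdot5^B$ points. Let $F$ be the union of these nets, scaled by $2\sqrt M$. For $h\in V$ with components $h_j\in V_j$,
\begin{equation}\label{net}
\max_{y\in F}\ip yh\ge\sqrt M\max_j\|h_j\|\ge\|h\|.
\end{equation}
Put $R=\rho\sqrt{4M+1}$. The hypothesis on $\rho$ gives $R\le7\tau_0$. Consider the vectors
\[
ae,\qquad ae+\rho(y-v),\qquad\rho e+\rho(y\pm v)\qquad(y\in F).
\]
Complete each of them to a unit vector in both possible ways by adding a multiple of $e_1$, and let $D$ be the resulting set. The symmetric hull of the third family is the product of $[-\rho,\rho]^2$, $\rho\,\mathrm{conv}F$ and an interval of half-length at least $1/2$. So (D1) follows from \eqref{net}. Conditions (D2) and (D3) are clear. The data set has $7+12|F|\le31r\sqrt{N/r}\le N$ points, and hence belongs to the class.

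\emph{The projection onto $K$.} Let $W=\R v\oplus V$, and define the cone
\[
T=\{h\in W:\ip h{y-v}\le0\text{ for all }y\in F\}.
\]
We claim that if $\xi_0\in\U$ and $\|\xi_0\|\le\min\{1/(4\rho),\Delta/(aR)\}$, then
\begin{equation}\label{coneproj}
\Pi_K(e/\lambda+\xi_0)=e/a+h,\qquad\text{where }h=\Pi_T\xi_0.
\end{equation}
Since $R\|h\|\le\Delta/a$, the inner products of $e/a+h$ with the three families equal $1$, lie in $[1-\Delta/a,1]$, and have modulus at most $\rho/a+\Delta/a=1$, respectively. So $e/a+h\in K$.

By the optimality conditions for $h$, we can write $\Pi_W\xi_0-h=\sum_ym_y\rho(y-v)$, with $m_y\ge0$ and $m_y\ip h{y-v}=0$. The $v$-coordinate of this equation gives $\rho\sum_ym_y\le\|\xi_0\|$. Now
\[
e/\lambda+\xi_0-(e/a+h)=\sum_ym_y\big(ae+\rho(y-v)\big)+Ae+\ip{\xi_0}{e_1}e_1,
\]
where $A=1/\lambda-1/a+\ip{\xi_0}e-a\sum_ym_y\ge1/\rho-2.5\|\xi_0\|\ge\|\xi_0\|$. Each vector in the sum with $m_y>0$ is the mean of two points of $D$ whose constraints are active. The last two terms form a nonnegative combination of the active points $ae\pm\sqrt{1-a^2}\,e_1$, because $A\ge|\ip{\xi_0}{e_1}|$ and $a\le\sqrt{1-a^2}$. This proves \eqref{coneproj}.

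Next we bound the drift $\ip hv$ from below. By \eqref{net}, $h\in T$ implies $\ip hv\ge\|h\|/\sqrt2$. Let $\xi_j$ be the component of $\xi_0$ in $V_j$, and put $u=v+(2\sqrt M)^{-1}\sum_j\xi_j/\|\xi_j\|$, omitting zero components. Then $u\in T$ and $\|u\|\le\sqrt5/2$. Since $\ip{\xi_0-h}u\le0$, we have $\|h\|\|u\|\ge\ip{\xi_0}u$. Therefore
\begin{equation}\label{drift}
\ip hv\ge\frac12\ip{\xi_0}u=\frac12\Big(\ip{\xi_0}v+\frac1{2\sqrt M}\sum_{j=1}^M\|\xi_j\|\Big).
\end{equation}

\emph{The random perturbation.} Take $p=\lfloor r/(10^3\Delta)^2\rfloor$. By Proposition \ref{gauss} and \eqref{dominant}, with probability at least $1-2N^{-2}$ we have $\epsilon=O(\Delta)$ and $\gamma\le\lambda\Delta^2/(10\rho)\le\Delta^2$, under either method. Put $\xi_0=(G-I)e/a$. Then $\|\xi_0\|\le\epsilon/a$, so \eqref{coneproj} applies when $\tau_0$ is small.

By Lemma \ref{pert}(i) and (iii), $\|G^{-1}\theta-e/a\|=O(\Delta/\rho)$. Hence
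\[
\xi(\theta)-\xi_0=(G-I)(G^{-1}\theta-e/a)+(1-s_i)G^{-1}\theta
\]
has norm $O(\Delta^2/\rho)\le\Delta/(2\rho)$. Lemma \ref{pert}(ii) and \eqref{coneproj} now give
\begin{equation}\label{close}
\|\theta-(e/a+h)\|\le\Delta/\rho.
\end{equation}

For $x\in W$ we have $\ip{\xi_0}x=\ip{\Psi e}{\Psi x}/a$. So $\Pi_W\xi_0=\|\Psi e\|\,g/(a\sqrt p)$, where $g$ is a standard Gaussian vector in $W$. In an orthonormal basis adapted to the blocks,
\[
\ip gv+\frac1{2\sqrt M}\sum_j\|g_j\|\ge\ip gv+\frac{\|\Pi_Vg\|_1}{2\sqrt n}.
\]
The right side has mean $\sqrt{n/(2\pi)}$ and variance at most $2$. For large $n$, it exceeds $\sqrt n/3$ with probability at least $0.99$. Since $\|\Psi e\|\ge0.9$, $a\le1.5\rho$ and $n\ge r/2$, \eqref{drift} then gives
\[
\tfrac18\ip hv\ge\frac{0.3\sqrt{n/p}}{16a}\ge\frac{8\Delta}\rho.
\]
Finally, $\|\tilde\nu\|\le2/\rho$ by Lemma \ref{pert}(i). So, given $\Psi P$, the last term in \eqref{split} is a centered Gaussian with standard deviation $O(\Delta/(\rho\sqrt r))$. For large $r$, it is at least $-\Delta/\rho$ with probability at least $0.99$. Combining these events with \eqref{split} and \eqref{close}, we find that with probability at least $0.9$,
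\[
\ip{\tilde\nu}{\Psi w}\ge\frac\mu a+\frac{8\Delta}\rho-\frac{2\Delta}\rho\ge1+\frac{4\Delta}\rho>s_w.
\]
So the SEP fails, and the theorem is proved. \qed

\subsection{Proof of Theorem \ref{semirandom}}

We use $O(N^3)$ tail estimates from Appendix \ref{tails}. We choose $C$ so that they hold together with probability at least $1-1/N$, and then take $C_1$ large in terms of $C$.

Apply Gaussian and chi-square tail bounds to $Z$, using $d\ge p$. Then apply Lemma \ref{ds} to $\Psi$ on the planes spanned by pairs $x_j,x_m$. For all $j,m$ this gives
\begin{equation}\label{randgram}
\big|\ip{\Psi x_j}{\Psi x_m}-\ip{y_j}{y_m}-\sigma^2\mathbb I\{j=m\}\big|\le C(1+\sigma^2)\sqrt{\log N/p}.
\end{equation}
In particular $s_m\ge(1+\sigma)/2$.

Fix $i\in I_\ell$ and $m\in I_{\ell'}$ with $\ell'\ne\ell$, and put $\varphi=\Psi^\top\tilde\nu$. This vector depends only on $\Psi$ and cluster $\ell$, so it is independent of $(y_m,z_m)$. Let $O$ be an orthogonal map with $O\U=\U$. Replacing $\Psi$ by $\Psi O^\top$, and $x_j$ by $Ox_j$ for $j\in I_\ell$, preserves their joint law. It leaves the compressed cluster unchanged and turns $\varphi$ into $O\varphi$. Hence $P\varphi$ and $(I-P)\varphi$ are spherically symmetric in $\U$ and $\U^\perp$.

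Since $\tilde\nu$ is the projection of $\tilde x_i/\lambda$ onto a convex set containing the origin, $\|\tilde\nu\|\le1/\lambda$. Lemma \ref{ds} then gives $\|P\varphi\|\le2/\lambda$ and $\|\varphi\|\le3\sqrt{d/p}/\lambda$. In a basis of principal vectors of $\U_{\ell'}$, every coordinate of $y_m$ has modulus at most $C\sqrt{\log N/r_{\ell'}}$, by Lemma \ref{cap}. Thus $\|Py_m\|\le C\|PP_{\ell'}\|_F\sqrt{\log N/r_{\ell'}}$. Using Lemma \ref{cap} again, $d-r_\ell\ge d/2$ and a Gaussian tail bound, we obtain
\begin{align*}
|\ip{P\varphi}{y_m}|&\le C\|P\varphi\|\|Py_m\|\sqrt{\log N/r_\ell}\le C\lambda^{-1}\affn(\U_\ell,\U_{\ell'})\log N,\\
|\ip{(I-P)\varphi}{y_m}|+|\ip\varphi{z_m}|&\le C(1+\sigma)\|\varphi\|\sqrt{\log N/d}\le C(1+\sigma)\lambda^{-1}\sqrt{\log N/p}.
\end{align*}
Therefore $|\ip{\tilde\nu}{\tilde x_m}|=|\ip\varphi{x_m}|/s_m<1$, and Lemma \ref{cert} gives the SEP. In the fully random model, $y_m$ is uniform on the unit sphere of $\R^d$ and independent of $\varphi$. So $|\ip\varphi{y_m}|\le C\|\varphi\|\sqrt{\log N/d}$, and no affinity term appears.

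Suppose now that $\rho\ge2(1+\sigma^2)\lambda$. By \eqref{inradius} and \eqref{randgram}, some $j\in J_i$ satisfies
\[
|\ip{\tilde x_i}{\tilde x_j}|\ge\frac\rho{1+\sigma^2}-C\sqrt{\log N/p}>\lambda.
\]
Hence the solutions are nonzero. \qed

\section{Conclusion}

For noiseless deterministic data we have found, up to constants, how much distortion Lasso SSC tolerates and how many Gaussian measurements it needs. The results suggest a simple practice when one has the choice: normalize the data before sketching, and not afterwards. Our lower bounds are worst-case statements, and Theorem \ref{semirandom} shows that random data are easier. Two questions remain open. One is whether some other oblivious sketch beats the Gaussian dimensions of Theorem \ref{dimension}. The other is the optimal trade-off between $p$ and Gaussian noise on deterministic data.

\appendix
\section{Some tail inequalities}\label{tails}

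\begin{lem}[\cite{DS}]\label{ds}
Let $A$ be an $m\times n$ standard Gaussian matrix with $m\ge n$. With probability at least $1-2e^{-t^2/2}$, all singular values of $A$ lie within $\sqrt n+t$ of $\sqrt m$.
\end{lem}

\begin{proof}[Proof of Proposition \ref{gauss}]
Apply Lemma \ref{ds} with $t=4\sqrt{\log N}$ to the restriction of $\sqrt p\,\Psi$ to each subspace, and take a union bound. The distortion is at most $2u+u^2\le7u$, where $u=(\sqrt q+t)/\sqrt p\le5$.
\end{proof}

\begin{lem}[\cite{Ball}]\label{cap}
If $\phi$ is uniform on the unit sphere of $\R^q$ and $u$ is fixed, then $\Pr[|\ip\phi u|>t\|u\|]\le2e^{-qt^2/2}$.
\end{lem}

\begin{lem}\label{chi}
There is $\tau_1>0$ such that, for all large $N$ and all $p\ge\log N$, independent $\chi^2_p$ variables $Q,Q'$ satisfy
$\Pr[Q-Q'\ge\tau_1\sqrt{p\log N}]\ge\tau_1N^{-1/2}$.
\end{lem}

\begin{proof}
The probabilities $\Pr[\chi_n^2\ge n+\sqrt n]$ and $\Pr[\chi^2_n\le n]$ are positive, and by the central limit theorem they have positive limits. So they are at least some $\pi_0\in(0,1/2]$ for all $n\ge1$. Put $m=\lfloor\log N/(2\log(1/\pi_0))\rfloor\le p$. Split $Q$ into $m$ independent chi-square variables, each with at least $p/(2m)$ degrees of freedom. With probability at least $\pi_0^{m+1}\ge\pi_0N^{-1/2}$, each of them exceeds its mean by $\sqrt{p/(2m)}$ and $Q'\le p$. In that case $Q-Q'\ge\sqrt{mp/2}$.
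\end{proof}

\end{document}
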